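# The least revision of the search direction in the Broyden algorithms without convexity assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Broyden algorithms can fail on nonconvex functions. Pu and Tian made them convergent by revising the search direction and leaving the update unchanged. We determine how large such a revision has to be. Let its relative size be at most $\delta_k$, where $\{\delta_k\}$ is nonincreasing and $\delta_1$ is small. Consider deterministic revision rules, arbitrary Wolfe steps, and functions of at most $n$ variables, $n\ge3$, that are bounded below and have a Lipschitz gradient. Some rule guarantees $\inf_k\|\nabla f(x_k)\|=0$ if and only if $\sum\delta_k^{\nu}=\infty$. Here $\nu=1$ for BFGS, $\nu=2$ for DFP, and $\nu=4/3$ for every fixed update strictly between them. We also prove matching bounds for finitely many iterations. For the algorithms of Pu and Tian with worst-case Wolfe steps, the number of iterations needed to reach a gradient norm $\epsilon$ is of order $\epsilon^{-3}$ for BFGS and $\epsilon^{-4}$ for DFP. For the other updates it is of order $\epsilon^{-10/3}$, with the best choice of the revising matrices.

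*MSC:* 90C30; 90C53; 90C60

*Keywords:* Broyden algorithms; Revised search direction; Line search; Convergence; Complexity

## 1. Introduction

With exact line searches all Broyden algorithms generate the same points [8]. With Wolfe line searches they differ. On uniformly convex functions, Powell [14] proved the convergence of BFGS, and Byrd et al. [2] extended it to the convex Broyden class with DFP excluded. Liu et al. [11] recently showed that this exception is necessary. In that theory the class therefore splits into DFP and the rest.

Without convexity BFGS can fail too, as the examples of Powell [15], Dai [4,5] and Mascarenhas [12] show. Diao [7] gave an example for the whole class and arbitrary Wolfe constants, with an objective that is bounded below and has a Lipschitz gradient.

One remedy is to modify the update, as in Li and Fukushima [10]. Pu and Tian [17,18] proposed another: keep the update, and add a small vector to the search direction. Their global convergence proof uses only the resulting bound on the angle between the direction and the gradient. By the same argument, which goes back to Zoutendijk [20], revisions of relative sizes $\delta_k$ suffice when $\sum\delta_k^2=\infty$. This argument cannot tell one update from another, and it does not say whether so much revision is needed. In this paper we find the amount that is needed for each member of the convex class.

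The algorithms start from a point $x_1$ and $B_1=I$. With $g_k=\nabla f(x_k)$ and $H_k=B_k^{-1}$, they set

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad d_k=p_k+e_k,\qquad p_k=-H_kg_k, \tag{1}$$

and they stop if $g_k=0$. We call $e_k$ the *revision*. As in [18], the subscript $k$ is often omitted, and $*$ stands for $k+1$. With $y=g_*-g$ and a fixed $\phi\in[0,1]$, the update is

$$B_*=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}+\phi\,s^TBs\left(\frac{y}{s^Ty}-\frac{Bs}{s^TBs}\right)\left(\frac{y}{s^Ty}-\frac{Bs}{s^TBs}\right)^T. \tag{2}$$

Thus $\phi=0$ gives BFGS and $\phi=1$ gives DFP. The step factor $\alpha>0$ satisfies the Wolfe conditions

$$f(x)-f(x_*)\ge-\zeta g^Ts,\qquad g_*^Ts\ge\theta g^Ts, \tag{3}$$

where $0<\zeta\le\theta<1$. Our examples also satisfy the strong condition

$$|g_*^Ts|\le-\theta g^Ts. \tag{4}$$

The revision of Pu and Tian is

$$e_k=-\|Q_kH_kg_k\|R_kg_k, \tag{5}$$

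where $Q_k$ and $R_k$ are symmetric with eigenvalues in $[q,r]$, $q>0$.

We allow any way of revising. A *rule with budgets* $\{\delta_k\}$ chooses $e_k$ as a deterministic function of $(x_j,f(x_j),g_j)_{j\le k}$, subject to $\|e_k\|\le\delta_k\|p_k\|$ and $g_k^Td_k<0$. Let $\mathcal F(n,L)$ be the set of functions of at most $n$ variables that are bounded below and have an $L$-Lipschitz gradient. The best guarantee that a rule can give after $N$ iterations is

$$E_N=\inf_{\text{rules}}\ \sup\ \frac{\min_{k\le N}\|g_k\|^2}{f(x_1)-\inf f}.$$

The supremum is over $f\in\mathcal F(n,L)$, nonstationary $x_1$, and steps satisfying (3). Put

$$\nu=1\ \ (\phi=0),\qquad \nu=\tfrac43\ \ (0<\phi<1),\qquad \nu=2\ \ (\phi=1). \tag{6}$$

**Theorem 1.1.** *There are $L_0>0$ and $\bar\delta\in(0,1/2]$, depending only on $\phi$ and $\theta$, with the following properties. Let $n\ge3$ and $\bar\delta\ge\delta_1\ge\delta_2\ge\cdots>0$.*

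(i) *For $L\ge L_0$ there is $C=C(n,L,\phi,\zeta,\theta)$ such that, for all $N\ge1$,*

$$\frac{C^{-1}}{1+\sum_{k\le N}\delta_k^\nu}\le E_N\le\frac{C}{1+\sum_{k\le N}\delta_k^\nu}. \tag{7}$$

(ii) *There is a rule that gives $\inf_k\|g_k\|=0$ for all $f\in\bigcup_L\mathcal F(n,L)$, all $x_1$ and all steps satisfying (3), if and only if $\sum_k\delta_k^\nu=\infty$.*

For budgets proportional to $k^{-t}$, the largest admissible $t$ is therefore $1$, $3/4$ or $1/2$. In this sense BFGS is strictly better than every other member of the class. We know of no earlier lower bound valid for all revision rules, and of no earlier appearance of the exponent $4/3$ in this theory.

A simple rule attains (7). Let $B_{ii}$ be a largest diagonal entry of $B$, and let $\pi$ be the $i$th coordinate vector, signed so that $\pi^TBg\ge0$. Take

$$e=-\frac{\delta\|p\|}{3}\left(\frac{2g}{\|g\|}+\pi\right). \tag{8}$$

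Rodomanov and Nesterov [19] choose coordinate vectors in a similar greedy way, but use them as the directions of the update.

The exponent $4/3$ has the following informal explanation. For $0<\phi<1$, a few long steps that lower $f$ by $O(\delta)$ can multiply a large eigenvalue of $B$ by a constant. This gain survives about $\gamma/\delta$ short steps, each of which lowers $f$ by $\gamma^2$. The mean decrease per step is $\gamma^2+\delta^2/\gamma$, which is least for $\gamma$ of order $\delta^{2/3}$.

We often use (2) in the form

$$B_*=V^T\hat BV+\frac{yy^T}{s^Ty},\qquad V=I-\frac{sy^T}{s^Ty},\qquad \hat B=B-(1-\phi)\frac{Bss^TB}{s^TBs}. \tag{9}$$

Note that $\phi B\preceq\hat B\preceq B$.

The rest of the paper is arranged as follows. Section 2 contains some estimates for revised directions, and Section 3 proves the upper bounds. Sections 4 and 5 construct slow cycles in two and three variables. Section 6 turns them into objective functions and gives the complexity of (5). Section 7 discusses the scope of the results. All vector norms are Euclidean.

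## 2. Some estimates for revised directions

In this section and the next we assume:

1. $f\in\mathcal F(n,L)$, and the steps satisfy (3).
2. $1/2\ge\delta_1\ge\delta_2\ge\cdots>0$, and for a constant $\kappa\in(0,1]$,

$$-g^Te\ge\kappa\|g\|\|e\|,\qquad \|e\|\ge\kappa\delta\|p\|. \tag{10}$$

Where stated we also use the condition

$$e^TBe\ge\kappa\operatorname{tr}(B)\|e\|^2. \tag{11}$$

The revision (8) satisfies $\|e\|\le\delta\|p\|$, and it satisfies (10) and (11) with $\kappa=1/(9n)$.

The letter $C$ and the sign $\lesssim$ involve constants that depend only on $n,L,\phi,\zeta,\theta,\kappa$. We write

$$c=\frac{-g^Ts}{\|g\|\|s\|},\qquad \ell=\frac{\|s\|}{\|g\|},\qquad D=c\ell,\qquad T=\operatorname{tr}(B),$$

$$v=\frac{\|s\|^2}{s^Ty},\qquad \beta=\frac{\|Bs\|^2}{s^TBs},\qquad a=\frac{s^TBs}{s^Ty}.$$

Then $\beta\le T$, $\|y\|^2/s^Ty\le L^2v$, and

$$f(x)-f(x_*)\ge\zeta D\|g\|^2. \tag{12}$$

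**Lemma 2.1.** *We have $D_1\gtrsim1$, and at every iteration*

$$\delta\lesssim c\lesssim\ell,\qquad c^2\lesssim D,\qquad \ell\lesssim D/\delta,\qquad v\lesssim \ell/c\lesssim D/\delta^2, \tag{13}$$

$$s^TBs\lesssim c^2\|s\|^2\beta,\qquad a\lesssim D\beta. \tag{14}$$

*If (11) holds, then also*

$$\beta\gtrsim\delta T/c. \tag{15}$$

**Proof.** From $-g^Td\ge-g^Te$, $\|d\|\le\|p\|+\|e\|$ and (10),

$$\kappa\delta\|d\|/2\le\|e\|\le c\|d\|/\kappa.$$

By (3), $(1-\theta)c\|g\|\|s\|\le s^Ty\le L\|s\|^2$. These inequalities give (13). Since $p_1=-g_1$, we have $c_1\ge\kappa$, and so $D_1\gtrsim1$.

The identity $e^TBd=-g^Te+e^TBe$ gives

$$\|Bd\|\ge\kappa\|g\|+e^TBe/\|e\|.$$

Hence

$$d^TBd=-g^Td+e^TBd\le(2c/\kappa)\|d\|\|Bd\|.$$

Squaring gives the first part of (14), and then $a\lesssim c^2v\beta\lesssim D\beta$. The last display also gives $\beta\ge\kappa\|Bd\|/(2c\|d\|)$. Under (11), $\|Bd\|\ge\kappa T\|e\|\gtrsim\delta T\|d\|$, which proves (15). □

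We use three nonnegative functions of $B\succ0$ and $t\in(0,1]$:

$$\Psi_0=\operatorname{tr}(tB)-\log\det(tB),\qquad \Psi_1=\log(\operatorname{tr}B+1/t),\qquad \Psi_2=\log\det(I+B^{-1}/t).$$

The first is a scaled form of the function of Byrd and Nocedal [1].

**Lemma 2.2.** *Let $\Psi$ be one of these functions, and let $\{w_k\}$ be nonincreasing with $0<w_k\le\delta_k$. Then*

$$\sum_{k\le N}w_k\,[\Psi(B_k,\delta_k)-\Psi(B_{k+1},\delta_k)]\le\Psi(I,1)+n.$$

**Proof.** Each function satisfies $\Psi(B,t')\le\Psi(B,t)+n\log(t/t')$ for $t'\le t$. Put $w_0=\delta_0=1$. Since $\delta_k\log(\delta_{k-1}/\delta_k)\le\delta_{k-1}-\delta_k$,

$$w_k\Psi(B_k,\delta_k)\le w_{k-1}\Psi(B_k,\delta_{k-1})+n(\delta_{k-1}-\delta_k).$$

The sum now telescopes. □

## 3. The convergence of the revised algorithms

**Theorem 3.1.** *Suppose that the assumptions of Section 2 hold for $N\ge1$ iterations, and that (11) also holds if $0<\phi<1$. Then*

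$$\min_{k\le N}\|g_k\|^2\le C\,\frac{f(x_1)-\inf f}{1+\sum_{k\le N}\delta_k^\nu}. \tag{16}$$

**Proof.** By (12) and $D_1\gtrsim1$, it is enough to prove $\sum\delta_k^\nu\lesssim1+\sum D_k$. All sums are over $k\le N$.

*Case 1: $\phi=1$.* By (13), $\delta^2\lesssim D$. This is Zoutendijk's argument.

*Case 2: $\phi=0$.* Here $T_*=T-\beta+\|y\|^2/s^Ty$ and $\det B_*=\det B/a$. For $t>0$, (14) gives

$$\log a\le\log(t\beta)+\log(CD/t)\le t\beta-1+CD/t.$$

Therefore

$$\Psi_0(B_*,t)-\Psi_0(B,t)\le-1+tL^2v+CD/t. \tag{17}$$

For $t=\delta$ the right side is at most $-1+CD/\delta$, by (13). Apply Lemma 2.2 with $w_k=\delta_k$.

*Case 3: $0<\phi<1$.* By (13) and (14),

$$s^TBs\,\|y\|^2/(s^Ty)^2\lesssim c^2v^2\beta\lesssim\ell^2\beta.$$

Taking the trace of (2) and using $\beta\le T$, we obtain

$$T_*\le T-\beta+\phi\beta(1+C\ell)^2+L^2v\le[T-(1-\phi)\beta](1+C\ell)^2+L^2v.$$

It follows that

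$$T_*+1/\delta\le[T+1/\delta-(1-\phi)\beta](1+C\ell)^2(1+L^2v\delta).$$

By (13),

$$\Psi_1(B_*,\delta)-\Psi_1(B,\delta)\le-\frac{(1-\phi)\beta}{T+1/\delta}+\frac{CD}{\delta}. \tag{18}$$

Let $\mathcal L=\{k:T_k\ge1/\delta_k\}$. For these indices (15) gives $\beta/(T+1/\delta)\gtrsim\delta/c$. Lemma 2.2 with $w_k=\delta_k$ then yields $\sum_{\mathcal L}\delta_k^2/c_k\lesssim1+\sum D_k$. Since

$$\delta^{4/3}=(\delta^2/c)^{2/3}(c^2)^{1/3}\le\delta^2/c+c^2,$$

we conclude that

$$\sum_{k\in\mathcal L}\delta_k^{4/3}\lesssim1+\sum D_k. \tag{19}$$

It remains to count the other indices. Put $\lambda=\log(1/\delta)\ge\log2$. By (9), $B_*$ dominates $\phi$ times the DFP update, so $H_*\preceq\phi^{-1}(H+ss^T/s^Ty)$. Hence, for every $k$,

$$\Psi_2(B_*,\delta)-\Psi_2(B,\delta)\le n\log(1/\phi)+\log(1+v/\delta)\le C\lambda+CD/\delta. \tag{20}$$

Now let $k\notin\mathcal L$, and write $\Psi_2(B,\delta)=\log\det(I+\delta B)-\log\det(\delta B)$. By (18),

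$$\log\det(I+\delta B_*)\le n\log(1+\delta T_*)\le n\log2+CD/\delta.$$

Since $B_*$ dominates the BFGS update, $\det B_*\ge\det B/a$. Also $a\lesssim D/\delta$, by (14). Thus

$$\Psi_2(B_*,\delta)-\Psi_2(B,\delta)\le\log\frac{CD}{\delta}+\frac{CD}{\delta}\le-\frac\lambda3+\frac{CD}{\delta^{4/3}}. \tag{21}$$

Apply Lemma 2.2 with $w_k=\delta_k^{4/3}(\log2)/\lambda_k$, using (20) on $\mathcal L$ and (21) elsewhere. We get

$$\sum_{k\notin\mathcal L}\delta_k^{4/3}\lesssim1+\sum_{k\in\mathcal L}\delta_k^{4/3}+\sum D_k.$$

Together with (19), this proves the theorem. □

In particular, BFGS revised by (8) with $\delta_k=1/(2k)$ gives $\inf_k\|g_k\|=0$ without convexity. The revision does not spoil its fast convergence on convex problems.

**Corollary 3.1.** *Let $\phi=0$ and $\zeta<1/2$, use (8) with $\delta_k\to0$, and take $\alpha_k=1$ whenever it satisfies (3). If $f$ is also uniformly convex with a Lipschitz Hessian, then $x_k$ reaches the minimizer or converges to it Q-superlinearly.*

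**Proof.** Now $v$ is bounded. So (17), with a small fixed $t$, gives $\sum_{k\le N}D_k\ge N/C'-C'$ for some $C'>0$. By (12) and uniform convexity, the convergence is R-linear.

Let $G$ be the Hessian at the minimizer. Then $\sum\|y_k-Gs_k\|/\|s_k\|<\infty$. For BFGS updates with this property, $B_k$ and $H_k$ are bounded and $(B_k-G)s_k=o(\|s_k\|)$ [1, Theorem 3.2]. Hence $g+Gd=(G-B)d+Be=o(\|d\|)$. By the Dennis–Moré theorem [6], unit steps are eventually accepted and the convergence is Q-superlinear. □

## 4. Slow cycles in two variables

For the lower bounds we first prescribe steps and gradients, and interpolate afterwards, as in [3,4,12,15]. The data are chosen in response to the rule, in the manner of a resisting oracle [13].

We describe this as a game. A *position* is a pair $(g,B)$ with $B\succ0$. An opponent chooses a direction $d$ near $p=-B^{-1}g$. We answer with $s=\alpha d$, $\alpha>0$, and with $g_*$. Then (2) gives $B_*$. For a constant $A\ge1$ and a unit vector $\mathbf a$, the step is *admissible* if $g^Ts<0$, (4) holds, and

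$$A^{-1}\le\|g\|,\|g_*\|\le A,\qquad \|y\|\le A\|s\|,\qquad \|s\|\le A\,\mathbf a^Ts. \tag{22}$$

Its *cost* is $-g^Ts$.

**Theorem 4.1.** *Let the dimension be $2$ if $\phi\in\{0,1\}$, and $3$ otherwise. There are $\mu\in(0,1)$, $A$, $\mathbf a$ and nonempty sets of positions $\mathcal P(\tau)$, $0<\tau\le\mu^6$, depending only on $\phi$ and $\theta$, with the following property.*

*Start in $\mathcal P(\tau)$, and let the opponent obey $\|d-p\|\le\mu\tau\|p\|$. Then we can play a finite cycle of at least $\tau^{1-\nu}/A$ admissible steps, with total cost at most $A\tau$. The final position lies in $\mathcal P(\tau')$ for every $\tau'\in[\tau/2,\tau]$.*

The proof occupies this section and the next. The constants in $O(\cdot)$ and $\asymp$ do not depend on $\mu$ or $\tau$. We fix $\mu$ sufficiently small at the end, and then choose $A$. The abbreviations of Section 2 are no longer in force.

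Use coordinates $(u,w)$ with unit vectors $\mathbf u,\mathbf w$, and take $\mathbf a=\mathbf u$. A vector is *forward with slope $m$* if it is a positive multiple of $(1,m)^T$. If $p$ is forward with bounded slope, then so is $d$, and their slopes differ by $O(\mu\tau)$. For such a $d$, with slope $m$, put

$$\hat d=(1,m)^T,\qquad \xi=(-m,1)^T,\qquad \psi=\mathbf w^Tg,\qquad c=-g^T\hat d.$$

Then $g=\psi\xi-c\mathbf u$. We call $c$ the *rate* of $d$, and define the rate of $p$ in the same way.

When $c>0$, our answer consists of three numbers $\ell>0$, $\sigma\in[0,\theta]$ and $\psi_*$:

$$s=\ell\hat d,\qquad g_*=\psi_*\xi-\sigma c\,\mathbf u.$$

Condition (4) holds, and the cost is $\ell c$. Put

$$\lambda=\frac{\psi_*-\psi}{(1-\sigma)c},\qquad \omega=\frac{(1-\sigma)c}{\ell},\qquad b=\mathbf w-\lambda\hat d.$$

Then $y=(1-\sigma)c(\mathbf u+\lambda\xi)$, $y^Tb=0$ and $\xi^Tb=1$. By (9),

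$$B_*=J\xi\xi^T+\omega(\mathbf u+\lambda\xi)(\mathbf u+\lambda\xi)^T,\qquad \phi\,b^TBb\le J=b^T\hat Bb\le b^TBb. \tag{23}$$

Hence $H_*=\hat d\hat d^T/\omega+bb^T/J$, and

$$p_*=\frac{\sigma\ell}{1-\sigma}\hat d-\frac{\psi_*+\lambda\sigma c}{J}\,b,\qquad c_*=\sigma c-\psi_*(m_*-m). \tag{24}$$

The *turn* is the slope of $p_*$ minus $m$. Two special cases of (24) will be used.

- An *exact step* has $\sigma=0$. If $\psi_*\lambda>0$, then $p_*$ is forward and the turn is $-c/(\psi_*-\psi)$.
- An *aimed step* has $\psi_*=\psi\ne0$ and $\sigma>0$. Then $p_*$ is forward, and $J\in[\phi B_{ww},B_{ww}]$ does not depend on $\sigma$. The turn is $-t\operatorname{sign}\psi$ if

$$\frac{\sigma}{1-\sigma}=\frac{|\psi|}{J\ell t}. \tag{25}$$

**Proof of Theorem 4.1 for $\phi=0$.** Let $\mathcal P(\tau)$ consist of the positions with $|\psi|=1$ in which $p$ is forward, with slope in $[-1,1]$ and rate in $[\tau/2,10\tau]$. It contains $g=(-\tau,1)^T$, $B=\operatorname{diag}(1,\tau^{-2})$.

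By symmetry let $\psi=1$. For $h\in\{\tau,2\tau\}$ put

$$t=h+\sqrt{h^2+hc},\qquad \Lambda=1+c/t,$$

so that $t/(1+\Lambda)=h$. Take two exact steps with $\ell=1$, the first with $\psi_*=\Lambda$ and the second with $\psi_*=-1$. Their turns are $-t$ and $t-h+O(\mu\tau)$.

This pair of steps reverses $\psi$ and changes the slope by $-\psi h+O(\mu\tau)$. The new rate is $\sqrt{h^2+hc}+O(\mu\tau)$, which lies in $[\tau,5\tau]$.

A cycle consists of two pairs, one with each value of $h$. The slope changes by $\pm\tau+O(\mu\tau)$, and the order of the pairs decides the sign. So we can end with a slope in $[-1,1]$. All four steps are admissible and have cost $O(\tau)$. □

From now on $\phi>0$, and

$$\gamma=\tau^{\nu/2},\qquad K_0=1/(\tau\gamma).$$

Thus $\tau\le\gamma\le\mu^4$ and $\gamma^3\le\tau^2$. The next lemma restores a large entry of $B$ at small cost. For use in Section 5, we let the update parameter vary.

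**Lemma 4.1.** *Let each update use a parameter in $[\phi,1]$ that is fixed before we answer, and let the slopes of $d$ and $p$ differ by $O(\mu\tau)$. Suppose that $p$ is forward with slope $m_0\in[-1,1]$ and rate $\asymp\gamma$, and that*

$$|\psi|=1+O(\mu),\qquad \phi^3K_0/8\le B_{ww}\le2K_0.$$

*Given $\varepsilon=\pm1$, we can play four admissible steps of total cost $O(\tau/\mu)$, after which*

$$\psi=\varepsilon,\qquad \phi^2-O(\mu)\le B_{ww}/K_0\le1+O(\mu),$$

*and $p$ is forward with slope $m_0-\varepsilon\gamma+O(\tau)$ and rate $\gamma(1+O(\mu))$.*

**Proof.** By symmetry let $\psi>0$. Subscripts refer to the four steps.

*Step 1.* Take an aimed step with $\ell=\gamma^2/(\mu\tau)$ and $t=\tau$. Then $J_1\ge\phi^4K_0/8$, and (25) gives $\sigma=O(\mu\tau/\gamma)$. Hence

$$\omega_1=O(\mu K_0\tau^2),\qquad m_2-m_1=-\tau(1+O(\mu)),\qquad c_2=\tau(1+O(\mu)).$$

*Step 2.* Take $\ell=1$, $\sigma=\theta$ and $\psi_*=\Lambda$. For bounded $\Lambda$ we have $\lambda_2=O(1/\tau)$ and

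$$b^TBb=J_1[1-\lambda_2(m_2-m_1)]^2+\omega_1\lambda_2^2=J_1\left[\left(\frac{\Lambda-\theta}{1-\theta}\right)^2+O(\mu)\right].$$

By (23), $J_2<K_0$ when $\Lambda=\theta$, and $J_2>K_0$ when $\Lambda$ is a sufficiently large constant. By continuity we can choose $\Lambda$ between these values so that $J_2=K_0$. Then (24) gives

$$p_*=\left(\frac{\theta}{1-\theta}+O(\gamma)\right)\hat d+O(\tau\gamma)\mathbf w.$$

So $p_*$ is forward, $m_3-m_2=O(\mu\tau)$ and $c_3=\theta\tau(1+O(\mu))$.

*Step 3.* Take $\ell=1$, $\sigma=\theta$ and $\psi_*=\varepsilon$. Now $\lambda_3=O(1/\tau)$ and $\xi_2^Tb=1+O(\mu)$. Since $\omega_2\asymp\tau$,

$$b^TBb=K_0(1+O(\mu))+O(1/\tau)=K_0(1+O(\mu)).$$

As in Step 2, $p_*$ is forward, $m_4-m_3=O(\mu\tau)$ and $c_4=\theta^2\tau(1+O(\mu))$. The new entry $B_{ww}$ is $J_3+O(1/\tau)=J_3(1+O(\mu))$.

*Step 4.* Take an aimed step with $\ell=1$ and $t=\gamma$. By (25), $\sigma=O(\tau)$.

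The conclusions follow from (23) and (24). Step 1 costs $O(\gamma^3/(\mu\tau))=O(\tau/\mu)$, and each other step costs $O(\tau)$. In every step $\|y\|=O(\ell)$ and $\|g\|\asymp1$. □

**Proof of Theorem 4.1 for $\phi=1$.** Here $\gamma=\tau$ and $K_0=\tau^{-2}$. Let $\mathcal P(\tau)$ consist of the positions with $|\psi|=1$ and $K_0/8\le B_{ww}\le2K_0$ in which $p$ is forward, with slope in $[-1,1]$ and rate in $[\tau/2,3\tau]$. It contains the position given for $\phi=0$.

Apply Lemma 4.1 with $\varepsilon m_0\ge0$. Then take $\lfloor1/(2\tau)\rfloor$ aimed steps with $\ell=\tau/\mu$ and $t=\tau$. Since $\phi=1$, they leave $B_{ww}=K_0(1+O(\mu))$ unchanged. Each has $\sigma=O(\mu)$, rate $\tau(1+O(\mu))$, $\|y\|=O(\tau)$ and cost $O(\tau^2/\mu)$.

The final slope is $m_0-\varepsilon/2+O(\mu)\in[-1,1]$. So the cycle costs $O(\tau/\mu)$ and ends in $\mathcal P(\tau')$ for every $\tau'\in[\tau/2,\tau]$. □

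## 5. Slow cycles in three variables

In this section we assume $0<\phi<1$, so that $\gamma=\tau^{2/3}$, $K_0=\tau^{-5/3}$ and $\tau/\gamma\le\mu^2$. An aimed step can now reduce $B_{ww}$ by a fixed factor. To keep $B_{ww}$ large, we use the third variable and zigzag in a plane nearly orthogonal to the gradient.

Write $x=(x',x'')\in R^2\times R$, and call $x''$ the *passive* coordinate. Every $B\succ0$ has a unique representation

$$x^TBx=x'^TSx'+K(x''-\chi^Tx')^2,\qquad S\succ0,\quad K>0. \tag{26}$$

With $\tilde g=g'+g''\chi$, the direction $p$ is given by

$$p'=-S^{-1}\tilde g,\qquad p''=\chi^Tp'-g''/K. \tag{27}$$

**Lemma 5.1.** *Let $y''=0$ and $s^Ty>0$. Put*

$$\Delta=s''-\chi^Ts',\qquad \eta=\frac{K\Delta^2}{s^TBs},\qquad \bar\phi=\frac{\phi}{1-(1-\phi)\eta}\in[\phi,1].$$

*Then $S_*$ is the Broyden update of $S$ with the pair $(s',y')$ and the parameter $\bar\phi$. Moreover*

$$K_*=[1-(1-\phi)\eta]K,\qquad \chi_*=\chi+\Delta\left[\bar\phi\frac{y'}{s^Ty}+(1-\bar\phi)\frac{Ss'}{s'^TSs'}\right]. \tag{28}$$

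*In particular, $\chi_*^Ts'=s''$ and $g_*^Ts=\tilde g_*^Ts'$.*

**Proof.** The update commutes with linear changes of variables, so we may assume $\chi=0$. Completing the square shows that $\hat B$ has the form (26), with

$$\hat K=[1-(1-\phi)\eta]K,\qquad \hat\chi=(1-\bar\phi)\Delta\frac{Ss'}{s'^TSs'},\qquad \hat S=S-(1-\bar\phi)\frac{Ss's'^TS}{s'^TSs'}.$$

Now substitute $Vx=x-s\,(y'^Tx')/s^Ty$ in (9). □

**Proof of Theorem 4.1 for $0<\phi<1$.** Fix a unit vector $\mathbf a$. A constant $M\ge1$ will be chosen below, before $\mu$. The constants in $O(\cdot)$ and $\asymp$ may depend on $M$. We call a bound *uniform* if it does not depend on $M$, once $\mu$ is small enough.

A position belongs to $\mathcal P(\tau)$ if there is an orthonormal frame $\mathbf u,\mathbf z,\mathbf w$ such that

$$\mathbf a^T\mathbf z=0,\qquad \mathbf a^T\mathbf u>0,\qquad |\mathbf a^T\mathbf w|\le1/2,$$

and such that, with $w$ passive and $\psi=g''$,

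$$\begin{gathered}
M^{-1}I\preceq S\preceq MI,\qquad \tfrac14\phi^3K_0\le K\le\tfrac32K_0,\qquad \|\chi\|\le\tau,\qquad \big||\psi|-1\big|\le\mu,\\
\tilde g=-\bar c\,(1,\iota)^T,\qquad \theta\gamma/2\le\bar c\le2\theta\gamma,\qquad |\iota|\le\mu.
\end{gathered} \tag{29}$$

This set is nonempty. The construction has four parts.

*Part 1: the zigzag.* Put $h(m)=(1,m)^T$ and $N_0=\lfloor\mu\gamma/\tau\rfloor\ge\lfloor1/\mu\rfloor$. In the steps $k=0,\dots,N_0$ we take $s_k'=\gamma h(m_k)$, where $m_k$ is determined by the opponent's direction, and we write $c_k=-g_k^Ts_k/\gamma$. By (27) and (29), the first direction is forward and $m_0=O(1)$.

Let $\Phi=(1+\sqrt5)/2$. Let the target slopes $t_1,t_2,\dots$ run cyclically through

$$0,\quad 1,\quad \Phi^2,\quad \Phi,$$

starting at $0$ if $m_0\ge1.3$ and at $\Phi^2$ otherwise. Put $t_0=m_0$ and $\rho_k=(t_{k+1}-t_{k-1})/(t_k-t_{k-1})$. Then $|t_{k+1}-t_k|\ge1$ and

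$$h(t_{k+1})=\rho_kh(t_k)+(1-\rho_k)h(t_{k-1}). \tag{30}$$

We have $1/5\le\rho_1\le1$, and $\rho_2,\rho_3,\dots$ alternate between $\Phi^2$ and $\Phi^{-2}$.

For $k<N_0$ we answer with

$$y_k''=0,\qquad y_k'=\frac{c_k}{t_{k+1}-m_k}(t_{k+1},-1)^T.$$

Then $g_{k+1}^Ts_k=0$. Hence $\tilde g_{k+1}^Th(m_k)=0$, and the secant equation gives $y_k^Tp_{k+1}=0$. So $p_{k+1}'$ is a multiple of $h(t_{k+1})$. The multiple is positive if $\tilde g_{k+1}^Th(t_{k+1})<0$.

We show by induction that the directions remain forward and that

$$S_k\asymp I,\qquad c_k\asymp\|\tilde g_k\|\asymp\gamma,\qquad K\asymp K_0,\qquad \|\chi_k\|\le1. \tag{31}$$

While this holds, (27) gives $m_k=t_k+O(\mu\tau)$, $\Delta=O(\tau\gamma)$ and $\eta=O(\tau/\gamma)$. By Lemma 5.1,

$$K_*=K(1-O(\tau/\gamma)),\qquad \chi_*=\chi+O(\tau),\qquad \tilde g_*=\tilde g+y'+O(\tau).$$

Over all the steps, $K$ therefore changes by a factor $1-O(\mu)$, and $\chi=O(\mu\gamma)$.

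Next, both $c_{k+1}$ and $-\tilde g_{k+1}^Th(t_{k+1})$ equal $-\tilde g_k^Th(t_{k+1})+O(\tau)$. So $c_1=\bar c(1+O(\mu))$, and (30) gives $c_{k+1}=\rho_kc_k+O(\tau)$ for $k\ge1$. Products of consecutive $\rho_k$ are bounded above and away from zero. Hence

$$c_k=\bar c\,\rho_1\cdots\rho_{k-1}+O(\mu\gamma). \tag{32}$$

Thus the directions remain forward, and $c_k/\gamma$ has uniform positive upper and lower bounds. For $k\ge1$, the values of $\tilde g_k$ on $h(m_{k-1})$ and $h(t_k)$ then give $\|\tilde g_k\|\asymp\gamma$.

It remains to bound $S_k$. For $k\ge1$, the equation $S_ks'_{k-1}=y'_{k-1}$ shows that $h(m_{k-1})$ and $h(t_k)$ are $S_k$-orthogonal, and that

$$h(m_{k-1})^TS_kh(m_{k-1})=c_{k-1}/\gamma.$$

So it suffices to bound $P_k=h(t_k)^TS_kh(t_k)$. Since $y_k'^Th(t_{k+1})=0$, we have $P_{k+1}=h(t_{k+1})^T\hat S_kh(t_{k+1})$. Thus $P_1\asymp1$. By (30) and $\bar\phi=\phi+O(\tau/\gamma)$,

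$$P_{k+1}=\phi\rho_k^2P_k+(1-\rho_k)^2c_{k-1}/\gamma+O(\mu),\qquad k\ge1. \tag{33}$$

For $k\ge2$ this recurrence contracts by $\phi^2<1$ over two steps, and its second term has uniform positive upper and lower bounds.

The constants in (31) can now be read from (32) and (33) with the error terms omitted. Enlarge them by a fixed factor and take $\mu$ small; the induction then closes. Since $\phi^{N_0}=O(\mu)$, the eigenvalues of $S_{N_0}$ have uniform positive upper and lower bounds.

*Part 2: closing the zigzag.* In step $k=N_0$ we arrange that $\tilde g_*=(-\theta c,0)^T$. Put $Y=(1-\theta)c\gamma$, take $y''=0$, and define $y'$ by

$$\left(1+\frac{\bar\phi\psi\Delta}{Y}\right)y'=(-\theta c,0)^T-\tilde g-(1-\bar\phi)\psi\Delta\frac{Ss'}{s'^TSs'}.$$

The factor on the left is $1+O(\tau/\gamma)$. Multiplying by $s'^T$ and using $g^Ts=\tilde g^Ts'+\psi\Delta$, we find $s^Ty=Y$. Then (28) gives the desired $\tilde g_*$, and (4) holds.

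The numbers $\|s'\|/\gamma$, $\|y'\|/\gamma$ and $\gamma^2/Y$ are uniformly bounded. Hence so are $S_*$ and its inverse.

*Part 3: restoring $K$.* Replace the coordinate $w$ by $w-\chi^T(u,z)^T$, where $\chi=O(\mu\gamma)$ is the current value. In the new coordinates, $B=\operatorname{diag}(S,K)$ and $g=(-\theta c,0,\psi)^T$. Now regard $z$ as passive, and write

$$x^TBx=(u,w)\Sigma(u,w)^T+j\,(z-\bar\chi_uu-\bar\chi_ww)^2.$$

Initially $\Sigma$ is diagonal, with $\Sigma_{uu}\asymp1$ and $\Sigma_{ww}=K$. Also $\bar\chi_w=0$, and $j$, $1/j$ and $\bar\chi_u$ are uniformly bounded.

We keep the $z$-component of the gradient equal to zero. By Lemma 5.1 and (27), the projection on the $(u,w)$-plane then follows the game of Section 4, with the matrix $\Sigma$. Its update parameters lie in $[\phi,1]$ and depend only on $B$ and $d$. Its first direction has slope $O(\tau)$ and rate $\asymp\gamma$.

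Play the four steps of Lemma 4.1, with $\varepsilon\,\mathbf a^T\mathbf w\le0$. Add a fifth step with $\ell=\gamma$, $\sigma=\theta$ and $\psi_*=\varepsilon$. Then

$$\begin{gathered}
m_5=-\varepsilon\gamma+O(\tau),\qquad c_5=\gamma(1+O(\mu)),\qquad \omega_5=1-\theta+O(\mu),\\
\phi^3-O(\mu)\le J_5/K_0\le1+O(\mu).
\end{gathered} \tag{34}$$

To justify this use of Lemma 4.1, we check step by step that the $z$-slopes $s_z/s_u$ stay bounded. The opponent then changes each slope by $O(\mu\tau)$, as the lemma requires.

The vector $p$ lies in the plane $z=\bar\chi_uu+\bar\chi_ww$, so $\Delta=O(\ell\mu\tau(1+|\bar\chi_w|))$. By (28) and the Cauchy–Schwarz inequality, one step multiplies $1+|\bar\chi_w|$ by at most

$$1+O(\mu\tau)\left(|\lambda|+\sqrt{\Sigma_{ww}/\hat d^T\Sigma\hat d}\right).$$

Here $\lambda=O(1/\tau)$ and $\Sigma_{ww}=O(K_0)$. By the initial form of $\Sigma$ and (23), the values of $\hat d^T\Sigma\hat d$ in the five steps are at least of the orders

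$$1,\qquad K_0\tau^2,\qquad \tau,\qquad \tau,\qquad K_0\gamma^2.$$

So the factor is $1+O(\mu)$ in steps 1, 2 and 5, and $O(\mu\tau^{-1/3})$ in steps 3 and 4. Hence

$$\bar\chi_w=O(\mu^2/\gamma) \tag{35}$$

throughout. After each step, both $s$ and $p_*$ lie in the updated plane $z=\bar\chi_uu+\bar\chi_ww$. Their $w$-slopes differ by $O(\gamma)$, so their $z$-slopes differ by $O(\mu^2)$. The $z$-slopes are therefore uniformly bounded. By (28), $j$ changes by a factor in $[\phi^5,1]$.

*Part 4: the new frame.* Let $\bar m$ be the $z$-slope of the fifth step, and put $\bar w=w-m_5u$. The final position is given by

$$x^TBx=\omega_5u^2+j(z-\bar mu-\bar\chi_w\bar w)^2+J_5\bar w^2,\qquad g^Tx=\varepsilon\bar w-\theta c_5u. \tag{36}$$

In terms of the original frame, the plane $\Pi=\{\bar w=0\}$ has the unit normal

$$\mathbf w^{\rm new}=\mathbf w+\varepsilon\gamma\mathbf u+O(\mu\gamma).$$

By the choice of $\varepsilon$, $|\mathbf a^T\mathbf w^{\rm new}|\le1/2$. Let $\mathbf u^{\rm new}$ be the normalized projection of $\mathbf a$ on $\Pi$, and complete the frame. It differs from the old frame by $O(\gamma)$.

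By (36), the eigenvalues of the restriction $B|_\Pi$ have uniform positive upper and lower bounds. We choose $M$ so that they lie in $[2/M,M/2]$. By (35), $x^TB\mathbf w^{\rm new}=O(\mu^2/\gamma)$ for unit vectors $x\in\Pi$. Hence, in the new frame,

$$K=J_5(1+O(\mu)),\qquad \chi=O(\mu^2\tau),\qquad S=B|_\Pi+O(\mu),$$

$$\psi=\varepsilon+O(\gamma),\qquad \tilde g=-\theta c_5\left[(1,0)^T+O(\mu^2)\right].$$

Together with (34) and $2^{5/3}<4$, this gives (29) for every $\tau'\in[\tau/2,\tau]$.

In the original frame, every step is a positive multiple of a vector $(1,O(1),O(\gamma))^T$, and has $\|y\|=O(\|s\|)$ and $\|g\|\asymp1$. Since $\mathbf a^T\mathbf z=0$ and $\mathbf a^T\mathbf u\ge\sqrt3/2$, all steps are admissible. The cycle has $N_0+6\ge\mu\tau^{-1/3}$ steps, and its cost is $O(N_0\gamma^2+\tau/\mu)=O(\tau/\mu)$. □

## 6. The sharpness of the bounds

We use Whitney's extension theorem in the following form (see [9]). Suppose that $E\subset R^n$, $F:E\to R$ and $G:E\to R^n$ satisfy

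$$\|G(x)-G(z)\|\le M\|x-z\|,\qquad |F(z)-F(x)-G(x)^T(z-x)|\le M\|x-z\|^2$$

on $E$. Then $F$ extends to $R^n$, with $\nabla F=G$ on $E$ and a $C_nM$-Lipschitz gradient.

**Theorem 6.1.** *There are positive constants $\bar\delta$, $L_0$ and $C$, depending only on $\phi$ and $\theta$, with the following property. Consider any rule with nonincreasing budgets and $\delta_1\le\bar\delta$. Let $\epsilon>0$, and let $1\le N\le\infty$ satisfy $\sum_{k\le N}\delta_k^\nu<\infty$.*

*Then there are $f\in\mathcal F(3,L_0)$ and a run of $N$ iterations satisfying (3) and (4) such that*

$$\epsilon<\|g_k\|\le C\epsilon\quad(k\le N),\qquad f(x_1)-\inf f\le C\epsilon^2\Big(1+\sum_{k\le N}\delta_k^\nu\Big). \tag{37}$$

*Two variables suffice if $\phi\in\{0,1\}$. If $N<\infty$, the level sets of $f$ are bounded.*

**Proof.** Put $\tau_1=\mu^6$ and fix $(g^0,B^0)\in\mathcal P(\tau_1)$. The change of variables $x\mapsto(B^0)^{1/2}x$ turns $B^0$ into $I$, and changes relative sizes of revisions by at most a constant factor. The scaling $f\mapsto t^2f(\cdot/t)$ preserves the matrices and the Lipschitz constant, and multiplies the gradients by $t$. So it suffices to start from $(g^0,B^0)$, to assume $\delta_1\le\mu\tau_1$, and to obtain gradients of order one.

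Let the rule act as the opponent, and report to it the values $f_1=0$, $f_{k+1}=f_k+g_k^Ts_k$. These satisfy (3). Play the cycles of Theorem 4.1 until $N$ steps have been made. If cycle $i+1$ begins at iteration $k$, use

$$\tau_{i+1}=\max\{\tau_i/2,\ \delta_k/\mu\}\in[\tau_i/2,\tau_i].$$

If $\tau_{i+1}>\tau_i/2$, then every budget in cycle $i$ exceeds $\mu\tau_i/2$. That cycle has at least $\tau_i^{1-\nu}/A$ steps. So in all cases

$$\tau_{i+1}\le\frac{\tau_i}{2}+C\sum_{k\in\text{cycle }i}\delta_k^\nu.$$

Summing over $i$ gives

$$f_1-\inf_kf_k\le A\sum_i\tau_i\le C\Big(1+\sum_{k\le N}\delta_k^\nu\Big). \tag{38}$$

For $j<k$, (22) gives $\sum_{j\le i<k}\|s_i\|\le A\|x_k-x_j\|$. Hence $\|g_i-g_l\|\le A^2\|x_k-x_j\|$ whenever $j\le i,l\le k$. For $l\in\{j,k\}$ it follows that

$$|f_k-f_j-g_l^T(x_k-x_j)|=\Big|\sum_{j\le i<k}(g_i-g_l)^Ts_i\Big|\le A^3\|x_k-x_j\|^2.$$

So the data on $E=\{x_k\}$ extend to a function $F$ with a $C$-Lipschitz gradient.

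It remains to bound the function below. The function $\inf_k\{f_k+A^2\|x-x_k\|\}$ is $A^2$-Lipschitz and equals $f_k$ at $x_k$. Let $F_0$ be its convolution with a fixed nonnegative mollifier supported in the unit ball. Let $\vartheta$ be the convolution of the indicator of $\{\operatorname{dist}(x,E)\le2\}$ with the same mollifier. Put

$$f=F_0+\vartheta\,(F-F_0).$$

The first and second derivatives of $F_0$ and $\vartheta$ are bounded by $C$. So are $F-F_0$ and its gradient on the support of $\vartheta$. Hence $f$ has a $C$-Lipschitz gradient, agrees with $F$ near $E$, and satisfies $f\ge\inf_kf_k-C$. It is coercive if $E$ is finite. Now (22) and (38) give (37). □

**Proof of Theorem 1.1.** Theorem 3.1, applied to (8), gives the upper bound in (7) and the sufficiency in (ii). Theorem 6.1 gives the lower bound in (7) when $N<\infty$, and the necessity in (ii) when $N=\infty$. □

We return to the algorithms of Pu and Tian. The estimate (23) of [18] implies that they reach $\|g_k\|\le\epsilon$ within $O(\epsilon^{-4})$ iterations. We can now give the exact orders. Let $W_k$ be a symmetric orthogonal matrix that maps $g_k/\|g_k\|$ to the vector $\pi$ of (8), and consider the choice

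$$R_k=\tfrac12(r+q)I+\tfrac12(r-q)W_k. \tag{39}$$

**Corollary 6.1.** *Let $n\ge3$, $L\ge L_0$ and $0<q<r$. Use the revision (5), with $Q_k$ and $R_k$ determined by $(x_j,f(x_j),g_j)_{j\le k}$. Let $N(\epsilon)$ be the largest number of iterations needed to reach $\|g_k\|\le\epsilon$, over $f\in\mathcal F(n,L)$, starting points with $f(x_1)-\inf f\le1$, and steps satisfying (3) and (4). Then, as $\epsilon\to0$:*

(i) *If $\phi=0$, then $N(\epsilon)\asymp\epsilon^{-3}$ for every choice of $Q_k,R_k$.*

(ii) *If $\phi=1$, then $N(\epsilon)\asymp\epsilon^{-4}$ for every choice of $Q_k,R_k$.*

(iii) *If $0<\phi<1$, then $N(\epsilon)\gtrsim\epsilon^{-10/3}$ for every choice, and $N(\epsilon)\asymp\epsilon^{-10/3}$ for the choice (39).*

**Proof.** By (5),

$$q^2\|g\|\|p\|\le\|e\|\le r^2\|g\|\|p\|,\qquad -g^Te\ge(q/r)\|g\|\|e\|.$$

So (10) holds with $\delta_k=q^2\epsilon$ as long as $\|g_k\|>\epsilon$. With (39), condition (11) holds for $\kappa=(r-q)^2/(4nr^2)$. Theorem 3.1 gives $N(\epsilon)\lesssim\epsilon^{-2-\nu}$ in the stated cases.

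For the lower bounds, let $C$ be the constant of Theorem 6.1 and take $\delta_k=Cr^2\epsilon$. Apply that theorem to the rule that uses (5) when $\|g\|\le C\epsilon$ and $e=0$ otherwise. By (37), the run uses only (5). Also $f(x_1)-\inf f\le1$ when $N$ is a sufficiently small multiple of $\epsilon^{-2-\nu}$. □

## 7. Discussion

For DFP, no revision rule improves on the angle argument. For every other member of the convex class, the update itself does part of the work, so a smaller revision suffices. BFGS needs the least. The constants in our bounds depend on $\phi$, and we claim no uniformity as $\phi$ approaches $0$ or $1$.

The lower bounds concern the worst steps allowed by the strong Wolfe conditions. They do not impose a particular search procedure, such as the convention in [18] of trying $\alpha_k=1$ first. The rules are deterministic and use only the accepted iterates. The upper bounds of Theorem 3.1 hold for any procedure that delivers (3).

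The objective functions in Theorem 6.1 are only shown to have a Lipschitz gradient, and for $N=\infty$ the iterates are unbounded. We have not decided whether more smoothness lowers the exponents, or whether bounded level sets change the criterion in Theorem 1.1(ii). For $0<\phi<1$, it also remains to find the exponent in two variables and to decide whether condition (11) can be dropped.

## References

[1] R.H. Byrd, J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, SIAM J. Numer. Anal. 26 (1989) 727–739.

[2] R.H. Byrd, J. Nocedal, Y. Yuan, Global convergence of a class of quasi-Newton methods on convex problems, SIAM J. Numer. Anal. 24 (1987) 1171–1190.

[3] C. Cartis, N.I.M. Gould, Ph.L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, SIAM J. Optim. 20 (2010) 2833–2852.

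[4] Y.-H. Dai, Convergence properties of the BFGS algorithm, SIAM J. Optim. 13 (2002) 693–701.

[5] Y.-H. Dai, A perfect example for the BFGS method, Math. Program. 138 (2013) 501–530.

[6] J.E. Dennis Jr., J.J. Moré, Quasi-Newton methods, motivation and theory, SIAM Rev. 19 (1977) 46–89.

[7] R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686, 2026.

[8] L.C.W. Dixon, Variable metric algorithms: necessary and sufficient conditions for identical behavior of nonquadratic functions, J. Optim. Theory Appl. 10 (1972) 34–40.

[9] E. Le Gruyer, Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space, Geom. Funct. Anal. 19 (2009) 1101–1118.

[10] D.-H. Li, M. Fukushima, A modified BFGS method and its global convergence in nonconvex minimization, J. Comput. Appl. Math. 129 (2001) 15–35.

[11] B. Liu, Z. Wang, Z. Wen, Y. Yuan, L. Zhang, On the nonconvergence of the DFP method, arXiv:2608.21708, 2026.

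[12] W.F. Mascarenhas, The divergence of the BFGS and Gauss Newton methods, Math. Program. 147 (2014) 253–276.

[13] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[14] M.J.D. Powell, Some global convergence properties of a variable metric algorithm for minimization without exact line searches, in: R.W. Cottle, C.E. Lemke (Eds.), Nonlinear Programming, SIAM-AMS Proceedings, 1976, pp. 53–72.

[15] M.J.D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in: D.F. Griffiths (Ed.), Numerical Analysis, Lecture Notes in Mathematics, Vol. 1066, Springer, Berlin, 1984, pp. 122–141.

[16] M.J.D. Powell, How bad are the BFGS and DFP methods when the objective function is quadratic?, Math. Programming 34 (1986) 34–47.

[17] D. Pu, W. Tian, A class of Broyden algorithms with revised search direction, Asia-Pacific J. Oper. Res. 14 (1997) 93–109.

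[18] D. Pu, W. Tian, The revised DFP algorithm without exact line search, J. Comput. Appl. Math. 154 (2003) 319–339.

[19] A. Rodomanov, Yu. Nesterov, Greedy quasi-Newton methods with explicit superlinear convergence, SIAM J. Optim. 31 (2021) 785–811.

[20] G. Zoutendijk, Nonlinear programming, computational methods, in: J. Abadie (Ed.), Integer and Nonlinear Programming, North-Holland, Amsterdam, 1970, pp. 37–86.
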